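# A Doubly Exponential Learning-Rate Threshold for Streaming Variational Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming variational Bayes replaces the posterior by a Gaussian after each observation. It is known to have regret $O(\sqrt T)$ on convex Lipschitz losses when its learning rate, the power given to the likelihood, is adapted to the current variance. How large must this learning rate become? We show that, when it is chosen deterministically from past data and capped at $\Lambda$, the minimax regret is of order $\sqrt T+(T-\log_2\log_2\Lambda)_+$. Sublinear regret is therefore possible exactly when $\Lambda\ge 2^{2^{T-o(T)}}$. We also find the minimax rates for randomized and loss-dependent tunings, for smooth losses, and for updates with a variance floor. The obstruction persists for i.i.d. data: when the tuning depends on time and variance only, the mean-field algorithm has a worst-case effective sample size of order $\min(T,\log\log\Lambda)$.

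## 1. Introduction

A Bayesian learner can process a stream by using each posterior as the next prior. If every likelihood is raised to a suitable small power $\eta$, called the learning rate, this recursion has regret of order $\sqrt T$ up to logarithms, even against an adversary. Streaming variational Bayes (SVB) keeps the recursion but replaces each posterior by a Gaussian.

Chérief-Abdellatif, Alquier and Khan (2019), henceforth CAK, proved that SVB also has regret $O(\sqrt T)$. Their learning rate is proportional to $1/(\sqrt t\,\sigma_t^2)$, where $\sigma_t^2$ is the current variance. This creates a feedback loop: a small variance calls for a large learning rate, which makes the next variance smaller still. Their analysis does not need to follow this loop, so it does not say whether the algorithm is tempered in any usual sense.

We ask what SVB can achieve when its learning rate may not exceed $\Lambda$, the prior scale and the tuning being otherwise optimized. With $K=\log_2\log_2\max(\Lambda,16)$, we prove the following rates, each with matching upper and lower bounds.

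| Setting | Choice of the learning rate | Minimax rate |
|---|---|---|
| Lipschitz losses | deterministic, from past data | regret $\sqrt T+(T-K)_+$ |
| Lipschitz losses | arbitrary | regret $\sqrt T+T/\sqrt K$ |
| Smooth Lipschitz losses | arbitrary | regret $\sqrt T+T/\log(\Lambda T)$ |
| Lipschitz losses, variance floor | arbitrary | regret $\sqrt T+T^{2/3}\Lambda^{-1/3}$ |
| I.i.d. Lipschitz losses, $d\ge2$, prior variance at most 1 | function of time and variance | excess risk $1/\sqrt{\min(T,K)}$ |

The first line says that, to keep the regret small, the admissible learning rate must be squared for essentially every additional observation. The first and last lines also hold when each variational problem is solved exactly instead of being linearized.

### 1.1 Related works

The streaming recursion was formulated by Broderick et al. (2013). Its Gaussian versions include variational continual learning (Nguyen et al., 2018) and Bayesian gradient descent (Zeno et al., 2018). Loo et al. (2021) study the former with large learning rates.

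The closest earlier result is Theorem 3 of CAK. Alquier (2021) extends their analysis of a related, prior-anchored algorithm to other divergences. Jun and Ohn (2026) aggregate variational learners with different tunings, including SVB with a fixed variance. For stochastic data, Ohn (2026) obtains fast rates for approximations that track the exact posterior, and Lee et al. (2025, 2026) prove Bernstein–von Mises theorems in regular models. These are all positive results. We know of no earlier lower bound on the learning rate that SVB requires.

One step of our argument concerns learners with limited movement. The minimax regret is known under a budget on the number of switches (Chen et al., 2020) and on the path length (Wang et al., 2021). Lemma 3 uses the one-dimensional adversary of Chen et al. and extends its analysis to a mixed budget. Our main task is to show that SVB imposes such a budget on itself, and to find its size. The upper bounds use the gradient analysis of Zinkevich (2003), as CAK do, and subsampling as in Cesa-Bianchi et al. (2005).

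## 2. Online Learning with Gaussian Approximations

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$. Let $\mathcal L$ be the class of convex 1-Lipschitz functions on $\mathbb R^d$, and $\mathcal L_{\rm sm}$ the subclass with 1-Lipschitz gradient.

At round $t$ the learner holds $q_{\mu_t}=\mathcal N(m_t,\mathrm{diag}(\sigma_t^2))$, where $\mu_t=(m_t,\sigma_t)\in\mathbb B\times(0,\infty)^d$. It starts from a prior $\pi=\mathcal N(0,s^2I_d)$. It plays $m_t$ and receives a loss $\ell_t$, which may depend on $\mu_1,\dots,\mu_t$. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_t(m_t)-\min_{u\in\mathbb B}\sum_{t=1}^T\ell_t(u).$$

Products and powers of vectors are taken coordinatewise. With $Z$ standard Gaussian, put $\bar L_t(m,\sigma)=\mathbb E\,\ell_t(m+\sigma Z)$. This function is convex (Challis and Barber, 2013). Throughout, $T\ge2$ and $\Lambda\ge1$. The constants in $\asymp$, $\lesssim$ and $O(\cdot)$ depend on $d$ only, and those in our lower bounds are absolute.

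Our benchmark is the sequential variational approximation (SVA) of CAK, which minimizes the sum of all past linearized losses plus $\mathrm{KL}(q_\mu,\pi)/\eta$. Suppose that the $\bar L_t$ are convex and $L$-Lipschitz, and that $\mu\mapsto\mathrm{KL}(q_\mu,\pi)$ is $\alpha$-strongly convex. Their Theorem 2 then states that
$$\sum_t\ell_t(m_t)\le\inf_\mu\Big\{\sum_t\bar L_t(\mu)+\frac{\eta L^2T}{\alpha}+\frac{\mathrm{KL}(q_\mu,\pi)}\eta\Big\}.$$
For $s=1$ we have $L=\alpha=1$ (see Lemma 1). Comparing with $\mathcal N(u,I_d/T)$ and taking $\eta=\sqrt{(\log T)/T}\le1$ gives regret $O(\sqrt{T\log T})$. Hence the Gaussian family alone does not require a large learning rate.

## 3. Streaming Variational Inference

As in CAK, each coordinate has its own learning rate, so $\eta_t\in[0,\Lambda]^d$. We call $\gamma_t=\eta_t\sigma_t^2$ the *step*.

### 3.1 Streaming Variational Bayes

Let $a_t$ and $b_t$ be the gradients of $\bar L_t$ in $m$ and in $\sigma$, evaluated at $\mu_t$. With $h(x)=\sqrt{1+x^2}-x$ and $\Pi$ the Euclidean projection, the SVB update of CAK is
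$$m_{t+1}=\Pi_{\mathbb B}(m_t-\gamma_ta_t),\qquad \sigma_{t+1}=\sigma_t\,h\big(\tfrac12\eta_t\sigma_tb_t\big).\tag{1}$$

### 3.2 Variational Continual Learning

Without linearization one obtains the update of Nguyen et al. (2018), here with learning rates, which we call VCL:
$$\mu_{t+1}=\operatorname*{arg\,min}_{m\in\mathbb B,\ \sigma>0}\Big\{\bar L_t(m,\sigma)+\sum_{j=1}^d\frac{\mathrm{KL}\big(\mathcal N(m_j,\sigma_j^2),\mathcal N(m_{t,j},\sigma_{t,j}^2)\big)}{\eta_{t,j}}\Big\}.\tag{2}$$
A coordinate with $\eta_{t,j}=0$ is left unchanged. The objective is strictly convex, so the minimizer is characterized by its first-order conditions. For VCL, $a_t$ and $b_t$ denote the gradients at $\mu_{t+1}$.

### 3.3 Rules for the Learning Rate

We consider three nested classes of rules. All take values in $[0,\Lambda]^d$ and may depend on $T$.

- A **variance-driven** rule has the form $\eta_{t,j}=F(t,\sigma_{t,j})$. Examples are constant rates, fixed schedules, and the tunings of CAK truncated at $\Lambda$.
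- A **predictable** rule is any deterministic function of $\ell_1,\dots,\ell_{t-1}$.
- A **general** rule may also use the current loss $\ell_t$ and private randomness.

For a class $\mathcal C$ of losses, define
$$R_{\rm pred}(\mathcal C)=\inf_{s>0}\ \inf_{\text{predictable rules}}\ \sup_{\text{adversaries playing in }\mathcal C}\mathbb E\,\mathrm{Reg}_T,$$
and define $R_{\rm gen}(\mathcal C)$ in the same way with general rules.

## 4. Minimax Bounds for Streaming VI

All proofs are in the appendix.

### 4.1 Bounds for Predictable Rules

**Theorem 1.** *For both SVB and VCL,*
$$R_{\rm pred}(\mathcal L)\asymp\sqrt T+(T-K)_+.$$

Thus regret $o(T)$ is attainable if and only if $K\ge T-o(T)$. Even the cap $\Lambda=2^{2^{0.99T}}$ forces linear regret. The tuning of CAK is predictable and has regret $O(\sqrt T)$, so it must reach $2^{2^{T-O(\sqrt T)}}$ on some sequence. So must every other predictable tuning with that guarantee.

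The mechanism is the following. If the loss has a kink of slope $\varepsilon$ at the current mean, a step $\gamma$ sends $\sigma$ to at most $2\sigma^2/(\varepsilon\gamma)$. Once $\sigma$ is small, each useful step therefore roughly squares it. The squaring is so fast that the slopes of the kinks can be summable, and then they barely affect the comparator's loss. The construction is one-dimensional, so the mean-field restriction plays no part in it.

### 4.2 Bounds for General Rules

Randomization prevents the adversary from knowing when the learner will move. The next result measures how much this helps, and how much smoothness helps.

**Theorem 2.** *For SVB,*
$$R_{\rm gen}(\mathcal L)\asymp\sqrt T+\frac T{\sqrt K},\qquad R_{\rm gen}(\mathcal L_{\rm sm})\asymp R_{\rm pred}(\mathcal L_{\rm sm})\asymp\sqrt T+\frac T{\log(\Lambda T)}.$$

When $\Lambda$ is a fixed positive power of $T$, the best regret is of order $T/\sqrt{\log\log T}$, or $T/\log T$ for smooth losses. The rate $\sqrt T$ requires $\log\log\Lambda\gtrsim T$ in the first case and $\log\Lambda\gtrsim\sqrt T$ in the second.

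### 4.3 Bounds with a Variance Floor

An obvious repair is to replace $\sigma_{t+1,j}$ by $\max(\rho,\sigma_{t+1,j})$ after each update, for some $\rho\in[0,s]$. The case $\rho=s$ is SVB with a fixed variance. Let $R_{\rm floor}(\mathcal L)$ be the minimax regret over $\rho$, $s$ and general rules.

**Theorem 3.** *For SVB with a variance floor,*
$$R_{\rm floor}(\mathcal L)\asymp\sqrt T+T^{2/3}\Lambda^{-1/3}.$$

A floor removes the doubly exponential requirement. However, for $\eta\le1$ the best regret is of order $T^{2/3}$, which is still polynomially worse than that of SVA. The rate $\sqrt T$ is attainable exactly when $\Lambda\gtrsim\sqrt T$.

### 4.4 Generalization

Now let the losses be i.i.d., normalized so that $\ell_t(0)=0$. Put $\mathcal E(\theta)=\mathbb E\,\ell_1(\theta)$ and $\bar\theta_T=T^{-1}\sum_{t\le T}m_t$. Define
$$G(\mathcal C)=\inf_{0<s\le1}\ \inf_{\text{variance-driven rules}}\ \sup_{\text{laws on }\mathcal C}\Big\{\mathbb E\,\mathcal E(\bar\theta_T)-\min_{\mathbb B}\mathcal E\Big\}.$$

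**Theorem 4.** *Let $d\ge2$. For both SVB and VCL,*
$$G(\mathcal L)\asymp\frac1{\sqrt{\min(T,K)}},\qquad G(\mathcal L_{\rm sm})\asymp\frac1{\sqrt T}+\frac1{\log(\Lambda T)}.$$
*Moreover, there is a two-point law on $\mathcal L$, depending only on $\Lambda$, under which $\bar\theta_T$ and every $m_t$ have expected excess risk at least $1/(16\sqrt K+448)$. This holds for all $T$, all $s\le1$ and all variance-driven rules.*

In particular, every bounded schedule is inconsistent on a fixed i.i.d. problem. On the same problem SVA, with the same variational family, has excess risk $O(\sqrt{(\log T)/T})$.

## 5. Conclusion

We determined how the worst-case performance of Gaussian streaming variational Bayes depends on the largest learning rate it may use. For exact Bayesian inference, it makes no difference whether one regularizes towards the prior or towards the previous posterior. After Gaussian approximation, the first choice works with a learning rate below one, while the second needs a doubly exponential one.

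We have not determined the rates for strongly convex losses, or for VCL under general rules. The proof of Theorem 4 uses the mean-field structure and the bound on the prior variance, and the i.i.d. rate without these restrictions remains open.

## Appendix

### A.1 Tools for the proofs

**Lemma 1.** *For both updates, $\|a_t\|^2+\|b_t\|^2\le1$, $b_t\ge0$, and*
$$\sigma_t^2-\sigma_{t+1}^2=\gamma_tb_t\sigma_{t+1}.\tag{3}$$
*If $\ell_t\in\mathcal L_{\rm sm}$, then $b_t\le\sigma_t$. For $u\in\mathbb B$, let $V_t=\frac12\|m_t-u\|^2+\|\sigma_t\|^2$. If all coordinates of $\gamma_t$ equal $\gamma$, then*
$$\gamma\,[\ell_t(m_t)-\ell_t(u)]\le V_t-V_{t+1}+\gamma^2.\tag{4}$$
*For SVB, the bracket may be replaced by its upper bound $\lambda_t(u)=\langle a_t,m_t-u\rangle+\langle b_t,\sigma_t\rangle$.*

*Proof.* At a point $(m,\sigma)$, the gradients are $a_j=\mathbb E\,\partial_j\ell(m+\sigma Z)$ and $b_j=\mathbb E[Z_j\,\partial_j\ell(m+\sigma Z)]$. Bessel's inequality gives $a_j^2+b_j^2\le\mathbb E(\partial_j\ell)^2$, and we sum over $j$.

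The derivative $\partial_j\ell$ is nondecreasing in $Z_j$, so $b_j\ge0$. In the smooth case it is $\sigma_j$-Lipschitz in $Z_j$, so $b_j\le\sigma_j$. Equation (3) is the quadratic equation solved by (1), and it is also the first-order condition in $\sigma$ for (2). In particular $\sigma_{t+1}\le\sigma_t$, which gives $b_t\le\sigma_t$ for VCL too.

For SVB, Jensen's inequality and convexity give
$$\ell_t(m_t)-\ell_t(u)\le\bar L_t(\mu_t)-\bar L_t(u,0)\le\lambda_t(u).$$
Since projections are nonexpansive,
$$\gamma\langle a_t,m_t-u\rangle\le\tfrac12\|m_t-u\|^2-\tfrac12\|m_{t+1}-u\|^2+\tfrac12\gamma^2\|a_t\|^2.\tag{5}$$
By (3) we have $\sigma_t-\sigma_{t+1}\le\gamma b_t/2$, and therefore
$$\gamma\langle b_t,\sigma_t\rangle\le\|\sigma_t\|^2-\|\sigma_{t+1}\|^2+\tfrac12\gamma^2\|b_t\|^2.$$
Adding this to (5) proves the claim for SVB.

For VCL, the first-order condition in $m$ is $m_{t+1}=\Pi_{\mathbb B}(m_t-\gamma a_t)$. Hence $\|m_{t+1}-m_t\|\le\gamma$, and
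$$\gamma\langle a_t,m_{t+1}-u\rangle\le\langle m_t-m_{t+1},m_{t+1}-u\rangle\le\tfrac12\|m_t-u\|^2-\tfrac12\|m_{t+1}-u\|^2.$$
The Lipschitz property and convexity at $\mu_{t+1}$ give
$$\ell_t(m_t)-\ell_t(u)\le\gamma+\langle a_t,m_{t+1}-u\rangle+\langle b_t,\sigma_{t+1}\rangle.$$
Multiplying by $\gamma$ and using (3) yields (4). ∎

We will use two even convex functions of a real variable. The *kink* is $\varphi_\varepsilon(y)=\varepsilon|y|$. The *Huber function* $\varphi^{\rm sm}_\varepsilon$ vanishes at $0$ and has derivative $\Pi_{[-\varepsilon,\varepsilon]}(y)$. For a scalar standard Gaussian $Z$,
$$\mathbb E[Z\varphi_\varepsilon'(\sigma Z)]=\varepsilon\sqrt{2/\pi}\ge\frac\varepsilon2,\qquad \mathbb E[Z(\varphi^{\rm sm}_\varepsilon)'(\sigma Z)]=\sigma\,\mathbb P\Big(|Z|\le\frac\varepsilon\sigma\Big)\ge\frac{\min(\sigma,\varepsilon)}2.\tag{6}$$
The second formula follows from Gaussian integration by parts and the concavity of $z\mapsto\mathbb P(|Z|\le z)$.

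We also use the following fact. For $x\ge x'>0$ and $\delta\ge0$,
$$x^2-x'^2\ge\delta x'\quad\Longrightarrow\quad x-x'\ge\min(\delta/3,\,x/2)\quad\text{and}\quad\delta x'\le x^2.\tag{7}$$
Indeed, either $x'\le x/2$ or $x+x'\le3x'$.

The next lemma turns the decay of the variance into a budget on movement.

**Lemma 2.** *Let $N\le T$, let $x_1\ge\dots\ge x_{N+1}>0$, and let $0\le\Delta_t\le\min(2,\Lambda x_t^2)$ for $t\le N$.*

*(a) If $x_t^2-x_{t+1}^2\ge\Delta_tx_{t+1}$ for all $t$, then there is a set $J$ with $|J|\le2K$ and $\sum_{t\notin J}\Delta_t\le8x_1+6$.*

*(b) If $x_t^2-x_{t+1}^2\ge\Delta_tx_{t+1}\min(x_{t+1},1)$ for all $t$, then $\sum_t\Delta_t\le8x_1+2\log(\Lambda T)+5$.*

*Proof.* (a) If $x_t\ge1/2$, then (7) gives $x_t-x_{t+1}\ge\Delta_t/8$. These rounds contribute at most $8x_1$. If $x_t<1/2$ and $\Delta_t\le\sqrt{x_t}$, then
$$\sqrt{x_t}-\sqrt{x_{t+1}}\ge\frac{x_t-x_{t+1}}{2\sqrt{x_t}}\ge\min\Big(\frac{\Delta_t}{6\sqrt{x_t}},\frac{\sqrt{x_t}}4\Big)\ge\frac{\Delta_t}6.$$
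These rounds contribute at most $6$.

Let $J$ consist of the remaining rounds. For $t\in J$, (7) gives $x_{t+1}\le x_t^{3/2}$. So the $k$-th element $t$ of $J$ has $x_t^{3/2}\le2^{-(3/2)^k}$. On the other hand, $\sqrt{x_t}<\Delta_t\le\Lambda x_t^2$ gives $x_t^{3/2}>1/\Lambda\ge2^{-2^K}$. Thus $(3/2)^k<2^K$, and $k\le2K$.

(b) As in (a), the rounds with $x_{t+1}\ge1$ contribute at most $8x_1$. If $x_t<1$, then
$$x_t^2\ge(1+\Delta_t)x_{t+1}^2\ge e^{\Delta_t/2}x_{t+1}^2.$$
So the rounds with $x_t<1$ and $x_{t+1}^2\ge1/(\Lambda T)$ contribute at most $2\log(\Lambda T)$. The rounds with $x_t^2<1/(\Lambda T)$ contribute at most $1/T$ each. At most two rounds remain, in which $x^2$ crosses $1$ or $1/(\Lambda T)$, and each contributes at most $2$. ∎

A budget on movement in turn forces regret.

**Lemma 3.** *Let $M\ge1$ and $N\ge64M^2$ be integers. There is a strategy choosing $g_t\in\{-1,0,1\}$ after seeing $m_t\in[-1,1]$ with the following property. If the moves $\Delta_t=|m_{t+1}-m_t|$ sum to at most $M$ outside a set $J$ of at most $M^2$ rounds, then*
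$$\max_{|u|\le1}\sum_{t=1}^Ng_t(m_t-u)\ge\frac N{256M}.$$

*Proof.* Let $A=\lfloor N/(64M)\rfloor\ge N/(128M)$. Put $W_t=\sum_{i<t}g_i$ and $z_t=m_t+W_t/A$. As in Chen et al. (2020), play $g_t=\operatorname{sign}(z_t)$ while $|W_t|<A$, with $\operatorname{sign}(0)=1$, and play $0$ afterwards.

Let $\nu$ be the number of nonzero plays and $W=W_{N+1}$. Since $\sum_tg_tW_t=(W^2-\nu)/2$ and $|W|\le A$, the maximum equals
$$\sum_{t\le\nu}|z_t|-\frac{W^2-\nu}{2A}+|W|\ \ge\ \sum_{t\le\nu}|z_t|+\frac{|W|}2.$$
If $|W|=A$, we are done. Otherwise $\nu=N$, and $|z_{t+1}|\ge|z_t|+1/A-\Delta_t$ in every round.

Take $4M^2$ disjoint blocks of $Q=\lfloor N/(4M^2)\rfloor$ consecutive rounds, and note that $Q\ge\max(2,N/(8M^2))$. At most $M^2$ blocks meet $J$, and at most $M^2$ of the others have total movement above $1/M$. At least $2M^2$ blocks remain. On each of them,
$$\sum|z_t|\ge\sum_{i=0}^{Q-1}\Big(\frac iA-\frac1M\Big)\ge Q\Big(\frac Q{4A}-\frac1M\Big)\ge\frac QM.$$
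The total is at least $2MQ\ge N/(4M)$. ∎

**Conventions for the regret lower bounds.** Fix a prior and a rule, and let $R$ be their worst-case expected regret on the class under study. Our losses depend on the first coordinate only. The other coordinates then never change, so we use scalar notation.

The losses $\xi_t\theta$, with independent uniform signs $\xi_t$, give the classical bound
$$R\ge\mathbb E\Big|\sum_t\xi_t\Big|\ge\max\big(1,\sqrt{T/2}\big).\tag{8}$$
Whenever an adversary described below stops early, it plays the zero loss in the remaining rounds.

The last lemma shows that a wide prior cannot help, because a large variance makes the learner blind to some losses.

**Lemma 4.** *For $r\in(0,1]$ there are a constant $C_r$, depending only on $r$, and a warm-up strategy with the following properties. The strategy is played as long as $\sigma_t>r$, it keeps the mean at $0$, and its duration $\tau\le T$ satisfies $\mathbb E\tau\le C_rR$.*

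*For SVB this holds for general rules, with or without a floor, using losses in $\mathcal L_{\rm sm}$. For VCL it holds for predictable rules, using losses in $\mathcal L$.*

*Proof.* Let $c_0=\mathbb E\min((Z-1)_+,1)\in(0,1)$. Define $f$ by $f(0)=0$ and $f'(z)=\min((z-1)_+,1)-c_0$, and put $f_\sigma(\theta)=\sigma f(\theta/\sigma)$. This function is convex and 1-Lipschitz, its derivative is $(1/\sigma)$-Lipschitz, and
$$f_\sigma(0)-f_\sigma(u)=c_0u\qquad\text{for }0\le u\le\sigma.\tag{9}$$
At the point $(0,\sigma)$, its expected loss has gradients $a=0$ and $b=c_1:=\mathbb E[Zf'(Z)]$.

For SVB, play $rf_{\sigma_t}$, which lies in $\mathcal L_{\rm sm}$ because $\sigma_t>r$. The mean stays at $0$ whatever $\eta_t$ is. By (9), the regret against $u=r$ is $c_0r^2\tau$. Hence $\mathbb E\tau\le R/(c_0r^2)$.

For VCL, the adversary knows $\gamma_t$. It finds $\sigma'>0$ with $\sigma_t^2-\sigma'^2=\gamma_trc_1\sigma'$ and plays $rf_{\sigma'}$. The point $(0,\sigma')$ satisfies the first-order conditions, so it equals $\mu_{t+1}$. In the first $\tau-1$ rounds we have $\sigma'>r$. Stopping after them gives $c_0r^2(\tau-1)\le R$.

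Since $R\ge1$, the constant $C_r=1+1/(c_0r^2)$ works in both cases. ∎

Each warm-up round lowers the regret against any $u\in[-1,1]$ by at most $1$.

### A.2 Proofs

When $\Lambda<16$, the upper bounds involving $K$ are attained by never updating. For those bounds we therefore assume $\Lambda\ge16$ and set
$$n=\min(T,\lfloor K\rfloor-1).$$
Then $n\ge\min(T,K/3)$ and $T-n\le(T-K)_++2$.

#### Proof of Theorem 1

*Upper bound.* Take $s=1$ and $\gamma=n^{-1/2}$. We first show that $n$ updates with $\eta_{t,j}=\gamma/\sigma_{t,j}^2$ respect the cap.

Fix a coordinate and let $x_k$ be the value of $\sigma_{t,j}/\gamma$ before the $k$-th update. By (3), $x_k^2\le x_{k+1}(x_{k+1}+1)$. So $y_k=\min(x_k,1)/2$ satisfies $y_1=1/2$ and $y_{k+1}\ge y_k^2$. Hence $x_k\ge2^{-2^{k-1}}$, and the $k$-th learning rate is
$$\frac1{\gamma x_k^2}\le\sqrt n\,2^{2^n}\le2^{2^{n+1}}\le\Lambda.$$

Suppose that at most $n$ such updates are made and that $\eta_t=0$ in all other rounds. Since $V_1\le d+\frac12$, summing (4) gives
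$$\sum_{\text{update rounds}}[\ell_t(m_t)-\ell_t(u)]\le(d+\tfrac32)\sqrt n.\tag{10}$$
For SVB the same bound holds with $\lambda_t(u)$ in place of the bracket. Updating in the first $n$ rounds gives regret at most $(d+\frac32)\sqrt n+2(T-n)$, as required.

*Lower bound.* By (8), it suffices to prove $T-K\lesssim R$. Let $r=1/128$, $C=C_r$ and $N=\lfloor4(C+3)R\rfloor+1$. Play the warm-up, which lasts $\tau\le CR$ rounds.

Afterwards, call a round *slow* if $\gamma_t<1/(2N)$ and *fast* otherwise. The adversary knows which case holds, because the rule is predictable. Put $x_t=4N\sigma_t$, which is at most $N/32$ after the warm-up. The adversary plays as follows until $N$ slow rounds have occurred:

- in a slow round, the loss $-\theta$;
- in a fast round with $x_t>1/4$, the loss $|\theta-m_t|$;
- in the $i$-th fast round with $x_t\le1/4$, the loss $2^{1-i}|\theta-m_t|$.

The two updates coincide on these losses. A slow round leaves the variance unchanged and increases the mean by less than $1/(2N)$. A fast round leaves the mean unchanged, so $m_t\in[0,1/2]$ throughout. By (3) and (6), a fast round with slope $\varepsilon$ gives
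$$x_t^2-x_{t+1}^2\ge\varepsilon x_{t+1}.$$

By (7), each fast round of the first kind decreases $x$ by at least $1/8$. There are therefore at most $N/4$ of them.

For the second kind, let $y_i=2^ix_t$, where $t$ is the $i$-th such round. Then $y_1\le1/2$, and (7) gives $y_{i+1}\le2^{i+1}2^{i-1}x_t^2=y_i^2$. Hence $x_t^2\le2^{-2^i}$. But a fast round requires $\Lambda\sigma_t^2\ge1/(2N)$, and so $x_t^2\ge1/\Lambda\ge2^{-2^K}$. There are therefore at most $K$ rounds of the second kind. Their slopes sum to at most $2$.

Suppose that $T\ge\tau+5N/4+K$. Then all $N$ slow rounds occur, and the regret against $u=1$ is at least
$$\frac N2-\frac N4-2-\tau>(C+3)R-2R-CR=R.$$
This is impossible. Consequently $T-K<\tau+5N/4\le(6C+17)R$. ∎

#### Proof of Theorem 2

*Upper bound, Lipschitz case.* Take $s=1$. Let $\zeta_t$ be independent Bernoulli variables with mean $p=n/(2T)$, each drawn after $\ell_t$ is chosen. Let $I_t$ be the indicator of $\sum_{i<t}\zeta_i<n$. Update with step $n^{-1/2}$ when $I_t\zeta_t=1$, and set $\eta_t=0$ otherwise. At most $n$ updates are made, so the cap is respected.

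For every $u\in\mathbb B$,
$$\sum_tI_t\lambda_t(u)=\frac1p\sum_tI_t\zeta_t\lambda_t(u)+\sum_tI_t\Big(1-\frac{\zeta_t}p\Big)\lambda_t(0)-\Big\langle\sum_tI_t\Big(1-\frac{\zeta_t}p\Big)a_t,\,u\Big\rangle.$$
By (10), the first term is at most $(2d+3)T/\sqrt n$. The second has mean zero and does not depend on $u$. The vector in the third is a sum of martingale differences, so its expected norm is at most $\sqrt{T/p}=T\sqrt{2/n}$.

By Chebyshev's inequality, $\mathbb P(I_t=0)\le2/n$. The rounds with $I_t=0$ therefore add at most $4T/n$ to the expected regret. Altogether, $\mathbb E\,\mathrm{Reg}_T\lesssim T/\sqrt n\lesssim\sqrt T+T/\sqrt K$.

*Upper bound, smooth case.* Take $s=1$ and the constant step $\gamma=\Gamma/T$, where $\Gamma=\min(\sqrt T,\frac12\log(\Lambda T))$. By (3) and $b_t\le\sigma_t$, in each coordinate
$$2\log\frac{\sigma_t}{\sigma_{t+1}}\le\frac{\sigma_t}{\sigma_{t+1}}-\frac{\sigma_{t+1}}{\sigma_t}\le\gamma.$$
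Hence $\eta_{t,j}\le\gamma e^\Gamma\le e^{2\Gamma}/T\le\Lambda$. By (4), the regret is at most $(d+\frac12)T/\Gamma+\Gamma$. This rule is variance-driven, and the argument also applies to VCL.

*Lower bounds.* Let $M$ be a positive integer, to be chosen below. We show that $R\gtrsim T/M$. By (8) we may assume $T\ge128M^2$. Set
$$r=2^{-15},\qquad\varepsilon=\frac1{2048M},\qquad N=\lceil T/2\rceil.$$
Play the warm-up, and stop if $\tau>T/2$. Otherwise play $N$ further rounds with
$$\ell_t(\theta)=\tfrac12g_t\theta+\varphi(\theta-m_t).$$
Here $g_t$ is given by Lemma 3, and $\varphi$ is $\varphi_\varepsilon$ for $\mathcal L$ and $\varphi_\varepsilon^{\rm sm}$ for $\mathcal L_{\rm sm}$.

In these rounds $a_t=g_t/2$, so $\Delta_t=|m_{t+1}-m_t|\le\min(2,\gamma_t/2)$. Put $x_t=\sigma_t/\varepsilon$. By (3) and (6), the hypotheses of Lemma 2(a) hold in the Lipschitz case and those of Lemma 2(b) in the smooth case. They hold on every path, however the learning rates are chosen.

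The initial value of $8x$ is at most $8r/\varepsilon=M/2$. Therefore the hypothesis of Lemma 3 holds with
$$M=\lceil12+\sqrt{2K}\rceil\ \text{ for }\mathcal L,\qquad M=\lceil10+4\log(\Lambda T)\rceil\ \text{ for }\mathcal L_{\rm sm}.$$

Since $0\le\varphi(u-m_t)\le2\varepsilon$, on the event $\tau\le T/2$ we get
$$\mathrm{Reg}_T\ge\frac N{512M}-2\varepsilon N-\tau\ge\varepsilon T-\tau.$$
On the event $\tau>T/2$, comparison with $u=0$ gives $\mathrm{Reg}_T\ge0\ge\varepsilon T-\tau$. Taking expectations yields $(1+C_r)R\ge\varepsilon T$. Together with (8), this proves both lower bounds. ∎

#### Proof of Theorem 3

*Upper bound.* Take the constant rate $\eta=\min(\Lambda,\sqrt T)$ and $s=\rho=(\eta T)^{-1/3}$. The variance stays at $\rho^2$, and the step is $\gamma=\eta^{1/3}T^{-2/3}\le T^{-1/2}$. We have $\lambda_t(u)\le\langle a_t,m_t-u\rangle+\rho\sqrt d$, so (5) gives
$$\mathrm{Reg}_T\le\frac1{2\gamma}+\frac{\gamma T}2+T\rho\sqrt d\lesssim\sqrt T+T^{2/3}\Lambda^{-1/3}.$$

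*Lower bound.* Let $\rho_0=(\Lambda T)^{-1/3}\le1$. By (8), it suffices to prove $R\gtrsim T\rho_0$.

If $\rho\ge\rho_0$, play $f_{\sigma_t}$ in every round. The mean stays at $0$, and (9) with $u=\rho_0$ gives $R\ge c_0T\rho_0$.

If $\rho<\rho_0$, use the Lipschitz adversary from the proof of Theorem 2. After the warm-up, Lemma 2(a) applies to the initial stretch of rounds with $\sigma_{t+1}>\rho$. At most one round has $\sigma_t>\rho=\sigma_{t+1}$, and it moves the mean by at most $2$. The rounds with $\sigma_t=\rho$ move it by at most $\Lambda T\rho^2\le1/\rho_0$ in total.

Lemma 3 therefore applies with $M=\lceil16+2/\rho_0+\sqrt{2K}\rceil$, and the same argument gives $R\gtrsim T/M$. Finally $M\lesssim1/\rho_0$, because $\sqrt K\lesssim\Lambda^{1/3}$. ∎

#### Proof of Theorem 4

*Upper bounds.* For $\mathcal L$, take $s=1$ and update with step $n^{-1/2}$ at the times $t_k=\lceil kT/n\rceil$, $k=1,\dots,n$. This is a variance-driven rule that respects the cap. With $t_0=0$, we have $m_t=m_{t_k}$ for $t_{k-1}<t\le t_k$, and each such block has length at most $2T/n$.

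Let $u$ minimize $\mathcal E$ on $\mathbb B$. The excess risk is convex and nonnegative on $\mathbb B$, and $\ell_{t_k}$ is independent of $m_{t_k}$. So (10) gives
$$\mathbb E\,\mathcal E(\bar\theta_T)-\mathcal E(u)\le\frac2n\,\mathbb E\sum_{k=1}^n[\ell_{t_k}(m_{t_k})-\ell_{t_k}(u)]\le\frac{2d+3}{\sqrt n}.$$
For $\mathcal L_{\rm sm}$, use the smooth rule from the proof of Theorem 2. The same reasoning bounds its excess risk by its regret bound divided by $T$.

*Lower bounds.* Let $w=(e_1+e_2)/\sqrt2$ and $w^\perp=(e_1-e_2)/\sqrt2$. Take
$$\ell_t(\theta)=\tfrac12\xi_t\langle w,\theta\rangle+\tfrac12\varphi(\langle w^\perp,\theta\rangle),$$
with $\varphi=\varphi_1$ for $\mathcal L$ and $\varphi=\varphi_1^{\rm sm}$ for $\mathcal L_{\rm sm}$. A diagonal valley of this kind is the textbook obstacle for coordinate descent. Here it shrinks both variances at no cost to a comparator on the diagonal. Under $P_\pm$, let the $\xi_t$ be i.i.d. signs with mean $\pm\delta$, where $0<\delta\le1/2$.

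At any point with $m\in\mathbb Rw$ and $\sigma_1=\sigma_2=\sigma$, the gradients are
$$a=\tfrac12\xi_tw,\qquad b_1=b_2=\tfrac14\mathbb E[Z\varphi'(\sigma Z)],\qquad b_j=0\quad(j>2).$$
It follows by induction that the first two coordinates share a *deterministic* standard deviation $\sigma_t$ and a *deterministic* step $\gamma_t$. It also follows that $m_t=v_tw$, with
$$v_1=0,\qquad v_{t+1}=\Pi_{[-1,1]}(v_t-\gamma_t\xi_t/2).$$
For SVB this is immediate from (1). For VCL, equation (3) has a symmetric positive solution by continuity. The resulting point satisfies all first-order conditions of (2), so it is the minimizer.

Put $x_t=\sigma_t\le1$ and $\Delta_t=\min(\gamma_t,2)/8$. By (3) and (6), Lemma 2(a) applies for the kink and Lemma 2(b) for the Huber function.

Let $J\subset\{1,\dots,T\}$ be any deterministic set. We couple the samples from $P_+$ and $P_-$ in two parts.

- On $J$, use a maximal coupling of the product laws. Each observation has divergence $\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2$. By Pinsker's inequality, the samples differ on $J$ with probability at most $\delta\sqrt{2|J|}$.
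- Outside $J$, couple each pair of signs so that they differ with probability $\delta$.

A round with equal signs does not increase the distance between the two trajectories. A round with different signs increases it by at most $\min(\gamma_t,2)=8\Delta_t$. Hence, for every $t\le T$,
$$|\mathbb E_+v_t-\mathbb E_-v_t|\le\delta\Big(2\sqrt{2|J|}+8\sum_{i\notin J}\Delta_i\Big).\tag{11}$$

By symmetry, $\mathbb E_-v_t=-\mathbb E_+v_t$. If the right side of (11) is at most $1$, then $\mathbb E_+v_t\ge-1/2$. Under $P_+$, the risk is minimized on $\mathbb B$ at $-w$, and the excess risk of $vw$ is $\delta(1+v)/2$. So every $m_t$, and also $\bar\theta_T$, has expected excess risk at least $\delta/4$.

It remains to choose $J$ and $\delta$ so that the right side of (11) is at most $1$.

- For either class, take $J=\{1,\dots,T\}$ and $\delta=1/(2\sqrt{2T})$.
- For $\mathcal L$, take $J$ from Lemma 2(a). Then $|J|\le2K$ and $\sum_{i\notin J}\Delta_i\le14$, so $\delta=1/(4\sqrt K+112)$ is admissible. This value depends only on $\Lambda$, which also proves the last assertion of the theorem.
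- For $\mathcal L_{\rm sm}$, take $J=\emptyset$. By Lemma 2(b), $\delta=1/(104+16\log(\Lambda T))$ is admissible. ∎
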